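# Weight Decay and the Well-Posedness of Physics-Informed Neural Networks: Generic Uniqueness at Depth Two and a Counterexample at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide physics-informed neural networks based on automatic differentiation (AD-PINNs) have infinitely many minimizers. Langer, who proved this, left open whether a penalty or a bound on the parameters restores uniqueness. We study this question for tanh networks, linear equations, the least-squares loss and the Euclidean norm of all weights and biases.

For the Poisson–Dirichlet problem in dimension $d$ and networks of depth two, the answer is yes. Let the collocation points be random, with at least $10(d+1)$ in the interior. Then, almost surely, for every width and every penalty parameter, the minimizer is unique up to the symmetries of the network and depends analytically on the data, outside a closed null set of data. We also treat arbitrary linear boundary conditions, for a class of constant-coefficient operators containing the Helmholtz, biharmonic and heat operators. There the same conclusion holds near the samples of any continuous non-analytic source term, once the number of points exceeds a threshold that does not depend on the width.

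In general the answer is no. We give mixed problems, with a Neumann condition on a hyperplane through the origin, for which wide networks of every depth have a continuum of minimizers on an open set of data.

## 1 Introduction

Physics-informed neural networks [13] approximate the solution of a partial differential equation (PDE) by minimizing the residuals of the equation and of its boundary conditions at finitely many collocation points. In the standard version, the AD-PINN, the derivatives of the network are evaluated exactly by automatic differentiation.

The loss sees only finitely many numbers, and a wide network has far more freedom than that. Langer [9] showed that the resulting optimization problem is ill-posed: its minimizers contain an unbounded affine line, and so they can be arbitrarily far from the solution of the PDE. The same mechanism affects the Deep Ritz method and weak PINNs [10].

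The usual remedy is to penalize or to bound the parameters. This ensures that a minimizer exists [9], and a suitably tuned ridge penalty prevents overfitting of the residual as the number of points grows [5]. Neither fact says that the regularized problem determines a function. Whether it does is left open in [9, Section 3.2].

Related questions have been studied for regression. For shallow ReLU networks in one variable, uniqueness is known with penalized biases and a free skip connection [3], and almost surely with several outputs [11]. It fails for particular data in other settings [8]. For smooth activations, Bottman, Cooper and Lerario [2] obtain isolated critical points by giving every parameter its own generic penalty coefficient. Generic samples also determine a member of an analytic family once there are more than twice as many samples as parameters [15], but this excludes the wide networks responsible for ill-posedness. We know of no uniqueness theorem for the ordinary penalty that allows arbitrary width and derivatives in the loss.

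**Contributions of this work.** We consider tanh networks, linear PDEs and the least-squares loss. Minimizers are always global. Except in the last item, the norm is the Euclidean norm of all weights and biases.

1. **Well-posedness of the Dirichlet problem.** For the Poisson equation with random collocation points, at least $10(d+1)$ of them interior, the penalized depth-two AD-PINN is well-posed for generic data. This holds for every width and every penalty parameter, however small. It also holds under a generic norm bound, whenever the bound is effective (Theorem 3.7).

2. **A general criterion.** For operators satisfying assumption (A) below, arbitrary linear boundary conditions, enough random points and generic data, uniqueness at depth two can fail in only one way. The minimizers must satisfy the equation *exactly* at all but fewer than $(d+1)(d+2)$ interior points (Theorem 3.5). This is impossible near a finely sampled non-analytic source term (Corollary 3.6).

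3. **Persistent ill-posedness.** The exceptional case occurs. For a class of mixed Poisson problems, with a Neumann condition on a hyperplane through the origin, wide networks of any depth have a continuum of minimizers on an open set of data. These minimizers differ even at collocation points (Theorem 4.1).

4. **Larger exponents.** For $q>2$, depth at least three and large width, a bound on the $\ell^q$-norm does not remove the non-uniqueness of zero-loss networks (Proposition 4.2).

The main difficulty comes from the derivatives in the loss. They make the optimality conditions of a neuron nonlinear in its weights, even if all its activations are regarded as known. We use Ax's theorem on the exponential function [1] to treat the activations as constants. The neurons then become algebraic functions of the Lagrange multiplier, and we show that these functions are linearly independent. The same theorem restricts the curves along which a neuron can move at no cost.

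Section 2 fixes the setting. Section 3 proves the uniqueness results, Section 4 the non-uniqueness results, and Section 5 lists what remains open. Auxiliary results are collected in the appendix.

## 2 Preliminaries

### 2.1 Definitions and Notations

Throughout, $\sigma=\tanh$ and $|\cdot|$ is the Euclidean or Frobenius norm. For $z\in\mathbb R^d$ and $v=(w,b)\in\mathbb R^d\times\mathbb R$ we put $\bar z=(z,1)$ and $\sigma_v(z)=\sigma(v\cdot\bar z)$. Vectors $v_1,\dots,v_J$ are *separated* if all $w_j\ne0$ and $v_j\ne\pm v_{j'}$ for $j\ne j'$.

*Definable* means definable with real parameters in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. This covers all sets described by polynomials, $\exp$, inequalities and quantifiers. We use the following facts [16, 17].

- A definable set is a finite union of connected analytic submanifolds, which can be chosen so that a given definable map is analytic on each. In particular, all but finitely many points of the set lie on a nonconstant analytic curve in it.
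- A definable family of nonempty sets has a definable selection.
- Closures and definable images do not increase dimension. If all fibers of a definable map $X\to Y$ have dimension at most $k$, then $\dim X\le\dim Y+k$.

A property holds for *generic* $y\in\mathbb R^N$ if it holds outside a closed definable set of dimension less than $N$. It then holds on an open dense set of full measure.

### 2.2 Problem

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $\mathcal F=\sum_{k=0}^r m_k(\nabla)$, where $m_k$ is a real homogeneous polynomial of degree $k$. We assume:

**(A)** $r\ge2$, $m_r\neq0$, and $m_0,\dots,m_r$ have no common zero in $\mathbb R^d\setminus\{0\}$.

This holds for elliptic operators of order at least two and for the heat operator. It fails for the undamped wave operator.

The collocation points $z_i$ are indexed by a set $I$ of interior indices and a set $B$ of boundary indices, with $N=|I|+|B|$. For $i\in I$ put $\ell_i(u)=\mathcal Fu(z_i)$. For $i\in B$ let $\ell_i(u)$ be any linear combination of the value and the derivatives of $u$ at $z_i$. Given weights $\omega_i>0$ and data $y\in\mathbb R^N$, the loss is
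$$\mathcal J_y(u)=\frac12\sum_i\omega_i\,(\ell_i(u)-y_i)^2 .$$
Thus $y$ lists the sampled source term and boundary data. We write $\ell=(\ell_i)_i$. There are polynomials $m_{ik}$, with $m_{ik}=m_k$ for $i\in I$, such that
$$\ell_i(\sigma_v)=\sum_k m_{ik}(w)\,\sigma^{(k)}(p_i),\qquad p_i:=v\cdot\bar z_i .$$

For $\nu\in\mathbb R^N$ put $Z\nu=\sum_i\nu_iz_i$. We use four conditions on the points. By Lemma A.4, they hold almost surely in the situations where we invoke them.

**(G1)** If $v,v'$ are separated, the components of $\sigma^{(k)}(v\cdot\bar z)\bar z$ and $\sigma^{(k)}(v'\cdot\bar z)\bar z$, $0\le k\le r+1$, are linearly independent as functions on the interior points.

**(G2)** If $v_0,\dots,v_d$ are separated, a nontrivial linear combination of the functions $\mathcal F[\sigma'(v_j\cdot\bar z)]$ vanishes at fewer than $(d+1)(d+2)$ interior points.

**(G3)** If $\nu^1,\dots,\nu^d\in\mathbb Q^N$ have linearly independent restrictions to $I$, then $Z\nu^1,\dots,Z\nu^d$ are linearly independent.

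**(G4)** If $\nu^1,\dots,\nu^k\in\mathbb Q^N$ are linearly independent and $k\le d-1$, then so are $Z\nu^1,\dots,Z\nu^k$.

### 2.3 Neural Networks

A network of depth $L\ge2$ with hidden widths $d_1,\dots,d_{L-1}$ is the scalar function
$$u_\theta(z)=W_L\,\sigma\big(\cdots\sigma(W_1z+b_1)\cdots\big)+b_L ,$$
where $\theta$ collects all weights and biases. At depth two and width $n$ we write
$$u_\theta=\sum_{j=1}^n a_j\sigma_{v_j}+b_{\rm out}$$
and call $\zeta_j=(a_j,v_j)$ a *neuron*. Two such parameter vectors are *equivalent* if they differ by a permutation of the neurons and by sign changes $\zeta_j\mapsto-\zeta_j$. Equivalent parameters have the same norm and realize the same function.

## 3 Regularized AD-PINN Framework

For $\alpha>0$, $\beta\in\{1,2\}$ and $c>0$ we consider
$$\min_\theta\ \mathcal J_y(u_\theta)+\frac\alpha\beta|\theta|^\beta, \tag{P}$$
$$\min_{|\theta|\le c}\ \mathcal J_y(u_\theta). \tag{C}$$
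Problem (P) with $\beta=2$ is weight decay. Problem (P) with $\beta=1$ and problem (C) are the formulations of [9] for the Euclidean norm. All of them have minimizers. The constraint in (C) is *effective* if some minimizer is not a stationary point of $\theta\mapsto\mathcal J_y(u_\theta)$.

For the rest of this section $L=2$. We call (P) *well-posed at* $y$ if there is an analytic map $y'\mapsto\theta(y')$ near $y$ such that the minimizers for $y'$ are exactly the parameters equivalent to $\theta(y')$. Well-posedness of (C) at $(y,c)$ is defined in the same way.

### 3.1 Multipliers

Put $U(\theta)=\ell(u_\theta)\in\mathbb R^N$. A pair $(\rho,\theta)$ with $\rho\in\mathbb R^N$ is *optimal* if $\theta$ has the least norm in $U^{-1}(U(\theta))$ and
$$\theta=DU(\theta)^\top\rho. \tag{3.1}$$
Define
$$\Phi(\zeta)=a\,\ell(\sigma_v),\qquad g(v)=\rho\cdot\ell(\sigma_v),\qquad \Lambda(\zeta)=\tfrac12|\zeta|^2-a\,g(v).$$
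Equation (3.1) says that $b_{\rm out}=\rho\cdot\ell(1)$ and that every neuron lies in the set $\operatorname{Crit}(\rho)$ of critical points of $\Lambda$. This set is given by
$$a=g(v),\qquad v=a\sum_i\rho_i\Big(\sum_k\sigma^{(k)}(p_i)\,(\nabla m_{ik}(w),0)+s_i\bar z_i\Big), \tag{3.2}$$
where
$$s_i=\sum_k m_{ik}(w)\,\sigma^{(k+1)}(p_i).$$
On $\operatorname{Crit}(\rho)$, the vector $v$ determines $a$, the equality $a=0$ implies $\zeta=0$, and $2\Lambda=|v|^2-g(v)^2$.

Let $\mathcal X$ be the definable set of all $(\rho,V)$ for which there are optimal pairs $(\rho,\theta)$ and $(\rho,\theta')$ with $\theta,\theta'$ inequivalent and $U(\theta)=U(\theta')=V$. Split it into $\mathcal X_{\rm fin}$ and $\mathcal X_\infty$ according to whether $\operatorname{Crit}(\rho)$ is finite or infinite. The classical envelope argument reduces uniqueness to a bound on the dimension of these sets.

**Proposition 3.1.** *Let $\mathcal X'\subset\mathcal X$ be definable with $\dim\mathcal X'<N$. For generic $y$, all minimizers of (P) have the same value $V=U(\theta)$. If they are not all equivalent, then $(\rho,V)\in\mathcal X\setminus\mathcal X'$, where*
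$$\rho_i=\omega_i(y_i-V_i)/\lambda\quad\text{for some }\lambda>0. \tag{3.3}$$
*The same holds for (C) and generic $(y,c)$, whenever the constraint is effective.*

*Proof.* The optimal value $E(y)$ of (P) is definable, hence differentiable at generic $y$. Let $\theta$ be a minimizer for such a $y$. As a function of the data, the objective at $\theta$ lies above $E$ and touches it at $y$. Therefore $\partial_iE(y)=\omega_i(y_i-U_i(\theta))$.

So all minimizers share $V$, and their norm is the least norm $\mu(V)$ in $U^{-1}(V)$. If $\mu(V)=0$, the minimizer is unique. Otherwise stationarity gives (3.1) and (3.3) with $\lambda=\alpha\mu(V)^{\beta-2}$, and inequivalent minimizers force $(\rho,V)\in\mathcal X$. By (3.3), $y$ is a definable function of $(\rho,V)$. Hence the data with $(\rho,V)\in\mathcal X'$ form a set of dimension less than $N$.

For (C), each minimizer satisfies $\nabla_\theta\mathcal J_y(u_\theta)=-\lambda\theta$ with $\lambda\ge0$, where $\lambda=0$ unless $|\theta|=c$. Compare $E(y',c')$ with $\mathcal J_{y'}(u_{c'\theta/c})$. At a point of differentiability this gives the same formula for $\partial_iE$, and also $\partial_cE=-\lambda c$. So all minimizers share $V$ and $\lambda$.

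If the constraint is effective, then $\lambda>0$. No minimizer lies in the open ball, and thus $c=\mu(V)$. The minimizers again form optimal pairs with $\rho$ as in (3.3). Finally, $(y,c)$ is a definable function of $(\rho,V,\lambda)$, so the points coming from $\mathcal X'$ form a set of dimension less than $N+1$. ∎

### 3.2 Independence of Neurons

Let $O\subset\mathbb R^N$ be an open ball, and let $F$ be the fraction field of the complex-valued analytic functions on $O$. A *branch* is an analytic map $\zeta$ on $O$ with $\zeta(\rho)\in\operatorname{Crit}(\rho)$. We regard $\rho_i$, $a$, $w$, $b$ and $p_i$ as elements of $F$. The *moments* of a branch are
$$(C_k,A_k)=\sum_{i\in I}\rho_i\,\sigma^{(k)}(p_i)\,\bar z_i\ \in F^d\times F,\qquad 0\le k\le r+1 .$$

Suppose that $w$ is nowhere zero. By (A) we can fix $k$ with $m_k(w)\not\equiv0$. We then put
$$\kappa=a\,m_k(w),\qquad C=C_{k+1},$$
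and let $Y$ list all other components of the moments together with the $\rho_i$, $i\in B$.

**Lemma 3.2.** *Assume (A) and (G1), and let $\zeta$ be a branch with $w$ nowhere zero. Let $\Bbbk\subset F$ be a field containing $\mathbb C$ and all $e^{2p_i}$, such that $\Bbbk(\rho,\zeta)$ has transcendence degree at least $N$ over $\Bbbk$. Then:*

*(i) the field $K=\Bbbk(Y,w)$ contains the components of $\zeta$ and $C$;*

*(ii) both $w$ and $C$ are transcendence bases of $K$ over $\Bbbk(Y)$;*

*(iii) $\kappa\notin\Bbbk(Y)[C]$.*

*Proof.* Each $\sigma^{(l)}(p_i)$ is a rational function of $e^{2p_i}$ and so lies in $\Bbbk$. Hence (3.2) takes the form
$$a=\sum_{l=0}^r m_l(w)A_l+G_0(w),\qquad w=\kappa\,C+a\,G_1(w),\qquad b=a\,G_2(w).$$
Here $G_0$ is a polynomial with coefficients in $\Bbbk[\rho_i:i\in B]$, and $G_1,G_2$ are polynomial with coefficients in $\Bbbk[Y]$. Since $w\neq0$, we have $a\ne0$ and $\kappa\ne0$ in $F$. Thus $C=P/\kappa$ with $P=w-aG_1(w)$, which proves (i).

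By (G1), the components of $(Y,C)$ are linearly independent linear forms in $\rho$ with coefficients in $\Bbbk$. Complete them to a basis by some coordinates $\rho'$ of $\rho$. Then $\Bbbk(\rho,\zeta)=\Bbbk(Y,\rho',w)$ is generated by $N$ elements. By hypothesis these elements are algebraically independent over $\Bbbk$.

We may therefore compute in the polynomial ring $\Bbbk(Y)[w]$. The part of $a$ of degree $r$ is nonzero, because $A_r$ is transcendental over the coefficients of $G_0$. We claim that
$$Q(C)\notin\Bbbk(Y)[w]\quad\text{for every nonconstant polynomial $Q$ over }\Bbbk(Y). \tag{3.4}$$

Suppose otherwise. Write $Q=Q_0+\dots+Q_e$ in homogeneous parts, with $e\ge1$ and $Q_e\ne0$. Then
$$\sum_{l=0}^eQ_l(P)\,\kappa^{e-l}=\kappa^e\,\Pi \tag{3.5}$$
for a polynomial $\Pi$. Reduction modulo $a$ shows that $a$ divides $Q_e(w)$. Hence $a$ is homogeneous, necessarily of degree $r\ge2$.

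It follows that $\kappa$ and $P-w$ vanish to order at least two at $w=0$. In (3.5), the term $Q_e(P)$ then has order exactly $e$, while every other term has order greater than $e$. This contradiction proves (3.4).

By (3.4), the $d$ components of $C$ are algebraically independent over $\Bbbk(Y)$, which gives (ii). Since $\kappa$ is a nonconstant polynomial in $w$, (3.4) also gives (iii). ∎

The next proof removes all but one term of a sum by repeated differentiation. This device is familiar from the theory of ridge functions [4].

**Proposition 3.3.** *Under (A) and (G1), $\dim\mathcal X_{\rm fin}<N$ for every width.*

*Proof.* Suppose not. The fibers of $\mathcal X_{\rm fin}$ over $\rho$ are finite, so its projection to $\rho$ contains a ball. On a smaller ball $O$ there are analytic maps $\theta(\rho)$ and $\theta'(\rho)$ that satisfy (3.1), are inequivalent, and have the same image under $U$.

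Shrink $O$ so that any two of their neurons agree up to a fixed sign either everywhere or nowhere. Arrange also that each neuron, and each weight vector $w$, vanishes everywhere or nowhere. The two output biases coincide. Cancelling common neurons leaves
$$\sum_{j=1}^J n_j\,\Phi(\zeta_j)=0 \tag{3.6}$$
with $J\ge1$, nonzero integers $n_j$, and nonzero branches $\zeta_j$ that are distinct up to sign.

*Step 1: some $w_j$ is nonzero.* Put $\gamma=\rho\cdot\ell(1)$. A nonzero critical neuron with $w=0$ satisfies $a=\gamma\sigma(b)$ and $b=\gamma^2\sigma(b)\sigma'(b)\ne0$. The function $\sigma(b)\sigma'(b)/b$ is strictly decreasing for $b>0$, so there is at most one such neuron up to sign. For it,
$$\Phi(\zeta)=\gamma\,\sigma(b)^2\,\ell(1)\ne0. \tag{3.7}$$
It cannot be the only term in (3.6). We may therefore assume $w_1\ne0$.

*Step 2: the exponentials can be treated as constants.* Write $p_{ji}=v_j\cdot\bar z_i$. Let $\Bbbk_j$ be the field generated over $\mathbb C$ by the $e^{2p_{ji}}$ with $j$ fixed, and let $\Bbbk$ be generated by all the $\Bbbk_j$.

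If $w_j\ne0$, Corollary A.2 shows that Lemma 3.2 applies over $\Bbbk_j$. Hence $\zeta_j$ is algebraic over $\Bbbk_j(\rho)$. If $w_j=0$, the same is clear from Step 1. Consequently $K_*=\Bbbk(\rho,\zeta_1,\dots,\zeta_J)$ is algebraic over $\Bbbk(\rho)$.

By Corollary A.2 again, $K_*$ has transcendence degree at least $N$ over $\Bbbk$. So $\rho_1,\dots,\rho_N$ are algebraically independent over $\Bbbk$. In particular, Lemma 3.2 also applies over $\Bbbk$.

For $\xi\in\Bbbk^I$, let $\partial_\xi$ be the unique $\Bbbk$-derivation of $K_*$ with $\partial_\xi\rho_i=\xi_i$ for $i\in I$ and $\partial_\xi\rho_i=0$ for $i\in B$. These derivations commute. They differ from the ordinary derivatives on $O$, since they annihilate all the exponentials.

*Step 3: isolating the first neuron.* Let $Y,C,\kappa,K$ belong to $\zeta_1$. Fix $j\ne1$ with $w_j\ne0$, and fix $l\in\{1,\dots,d\}$. By (G1) for the pair $v_1,v_j$, we can choose $\xi$ so that $\partial_\xi$ annihilates $Y$ and all moments of $\zeta_j$, and maps $C$ to the $l$-th unit vector.

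By Lemma 3.2, this derivation annihilates $\zeta_j$, and hence $\Phi(\zeta_j)$. On $K$ it acts as the partial derivative $\delta_l$ with respect to the $l$-th component of $C$. A term of the form (3.7) is $\Bbbk$-linear in $\rho$, so any two of the $\partial_\xi$ annihilate it.

Apply to (3.6) a product of $J+1$ derivations, each acting on $K$ as some $\delta_l$, with one adapted to each $j\ne1$ that has $w_j\ne0$. The indices $l$ are arbitrary. Thus every product of $J+1$ of the $\delta_l$ annihilates $\Phi(\zeta_1)$.

For $i\in I$ we have $\Phi_i(\zeta_1)=\sum_k a_1m_k(w_1)\sigma^{(k)}(p_{1i})$. By (G1), $\kappa$ is a $\Bbbk$-linear combination of these components, so it is annihilated too. Subtracting Taylor terms, starting from the highest order, shows that $\kappa$ is a polynomial in $C$ whose coefficients are annihilated by every $\delta_l$.

The $\delta_l$ form a basis of the derivations of the rational function field $K=\Bbbk(Y)(w)$ over $\Bbbk(Y)$. The coefficients therefore lie in $\Bbbk(Y)$. This contradicts Lemma 3.2 (iii). ∎

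### 3.3 Uniqueness of Minimizers

It remains to understand the multipliers for which $\operatorname{Crit}(\rho)$ contains a curve.

**Lemma 3.4.** *Fix $\rho$, and let $\zeta(\tau)$ be a nonconstant analytic curve in $\operatorname{Crit}(\rho)$. Let $\mathcal R$ be the real span of all $\nu\in\mathbb Q^N$ for which $\sum_i\nu_ip_i(\tau)$ is constant. Then*
$$(\rho_is_i(\tau))_i\in\mathcal R\quad\text{for all }\tau .$$

*Proof.* The additive group generated by the functions $p_i-p_i(\tau_0)$ is free. Choose a basis $\eta_1,\dots,\eta_t$ and write $p=p(\tau_0)+T\eta$ with an integer matrix $T$. Then $\mathcal R=\ker T^\top$.

We use the Kähler differentials and the forms $\varpi$ of Appendix A.1. Since $\sigma^{(k)}(p_i)$ is rational in $e^{2p_i}$,
$$d\sigma^{(k)}(p_i)=\sigma^{(k+1)}(p_i)\,\big(dp_i+\varpi(p_i)\big).$$
Along the curve $\nabla\Lambda=0$, and so $\Lambda$ is constant. Therefore
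$$0=d\Lambda=\nabla\Lambda\cdot d\zeta-a\sum_i\rho_is_i\,\varpi(p_i)=-a\sum_l\Big(\sum_i\rho_is_iT_{il}\Big)\varpi(\eta_l).$$
We have $a\not\equiv0$, because the curve is nonconstant. By Theorem A.1 the $\varpi(\eta_l)$ are linearly independent, so every inner sum vanishes. ∎

For such a curve, let $\mathcal V\ne\{0\}$ be the span of the differences $v(\tau)-v(\tau')$. By the definition of $\mathcal R$,
$$\sum_i\nu_i\bar z_i\perp\mathcal V\quad\text{for all }\nu\in\mathcal R. \tag{3.8}$$

**Theorem 3.5** (Uniqueness criterion). *Let $L=2$, assume (A), fix the boundary functionals, and let $|I|\ge2(r+3)(d+1)$. For almost every choice of the interior points, the following holds for every width, all $\omega_i>0$, every $\alpha>0$ and $\beta\in\{1,2\}$.*

*For generic $y$, all minimizers of (P) have the same residuals $\ell_i(u_\theta)-y_i$. If at least $(d+1)(d+2)$ interior residuals are nonzero, then (P) is well-posed at $y$. The same holds for (C) and generic $(y,c)$, whenever the constraint is effective.*

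*Proof.* By Lemma A.4 we may assume (G1)–(G3). We first show that if $\operatorname{Crit}(\rho)$ is infinite, then fewer than $(d+1)(d+2)$ of the $\rho_i$, $i\in I$, are nonzero. Take a nonconstant analytic curve in $\operatorname{Crit}(\rho)$.

Suppose that $w$ is constant along it. Then $b^2-g(w,b)^2$ is constant for $b$ in an interval, and by analyticity for all real $b$. This is impossible, since $g(w,\cdot)$ is bounded. So $\mathcal V$ contains a vector $(e,e_0)$ with $e\ne0$.

By (3.8), $e\cdot Z\nu=0$ for every $\nu\in\mathcal R$ with $\sum_i\nu_i=0$. These $\nu$ form a rational subspace of codimension at most one in $\mathcal R$. By (G3), its restriction to $I$ has dimension at most $d-1$. Hence the restriction of $\mathcal R$ to $I$ has dimension at most $d$.

Choose separated points $v_0,\dots,v_d$ on the curve. By Lemma 3.4, the corresponding $d+1$ vectors $(\rho_is_i)_{i\in I}$ are linearly dependent. So a nontrivial combination of the functions $\mathcal F[\sigma'(v_j\cdot\bar z)]$ vanishes at each interior point with $\rho_i\ne0$. Now (G2) gives the claimed bound.

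By Proposition 3.3, we can apply Proposition 3.1 with $\mathcal X'=\mathcal X_{\rm fin}$. If at least $(d+1)(d+2)$ interior residuals are nonzero, then (3.3) and the bound just proved exclude $(\rho,V)\in\mathcal X_\infty$. All minimizers are therefore equivalent.

Finally, a definable selection of minimizers is analytic at generic data. Nonzero residuals, and the effectiveness of the constraint, then persist in a neighborhood. This proves well-posedness. ∎

The condition on the residuals can often be verified in advance, because a bound on $|\theta|$ controls the analyticity of $u_\theta$ uniformly in the width.

**Corollary 3.6.** *Let $L=2$, assume (A), and fix $\alpha,R>0$ and $\beta\in\{1,2\}$. Let $f\in C(\overline\Omega)$ fail to be real-analytic in $\Omega$. Take as interior points the first $|I|$ terms of an independent, uniformly distributed sequence in $\Omega$, and let the boundary functionals be deterministic.*

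*There is $\varepsilon>0$ such that, almost surely, the following holds for all sufficiently large $|I|$. For every width and all weights with $\sum_i\omega_i\le R$, problem (P) is well-posed at generic $y$ satisfying*
$$|y_i-f(z_i)|<\varepsilon\quad(i\in I),\qquad |y_i|<R\quad(i\in B).$$

*Proof.* We take $\varepsilon\le1$. Comparison with $\theta=0$ bounds the norm of all minimizers by a number $R_1$ that is independent of the width and of the points.

On the strip $|\operatorname{Im}t|\le1$ we have $|\sigma(t)|\le C_0|t|$. Hence every network with $|\theta|\le R_1$ is holomorphic for $|\operatorname{Im}z|<1/R_1$ and bounded there by $C_0R_1^2(1+|z|)+R_1$. By Montel's theorem, the closure $\mathcal K\subset C(\overline\Omega)$ of the corresponding functions $\mathcal Fu_\theta$ is compact and consists of analytic functions.

Choose $\varepsilon$ with $2\varepsilon<\operatorname{dist}(f,\mathcal K)$. By equicontinuity there is $\delta>0$ such that each element of $\mathcal K$ differs from $f$ by more than $\varepsilon$ throughout the intersection of $\Omega$ with some ball of radius $\delta$ centered in $\overline\Omega$. Almost surely, every such ball contains $(d+1)(d+2)$ interior points once $|I|$ is large. The residuals at these points are nonzero, and Theorem 3.5 applies. ∎

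For the Dirichlet problem, no condition on the residuals or on the source term is needed.

**Theorem 3.7** (Well-posedness of the Dirichlet problem). *Let $L=2$, $\mathcal F=\Delta$, $\ell_i(u)=u(z_i)$ for $i\in B$, and $|I|\ge10(d+1)$. Draw all collocation points independently. Assume that the law of each interior point has a density, and that the law of each boundary point vanishes on affine subspaces of dimension at most $d-2$, as surface measure does.*

*Then, almost surely, for every width, all $\omega_i>0$, every $\alpha>0$ and $\beta\in\{1,2\}$, problem (P) is well-posed at generic $y$. Problem (C) is well-posed at generic $(y,c)$, whenever the constraint is effective.*

*Proof.* By Lemma A.4 we may assume (G1) and (G4). It suffices to prove $\dim\mathcal X_\infty<N$. Propositions 3.1 and 3.3 then give uniqueness, and analytic dependence follows as in Theorem 3.5.

*Step 1: classification of curves.* Put $A=\sum_{i\in I}\rho_i\sigma''(p_i)$. Equations (3.2) read
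$$a=A|w|^2+\sum_{i\in B}\rho_i\sigma(p_i),\qquad \big((1-2aA)w,\ b\big)=a\sum_i\rho_is_i\bar z_i, \tag{3.9}$$
with $s_i=|w|^2\sigma'''(p_i)$ for $i\in I$ and $s_i=\sigma'(p_i)>0$ for $i\in B$. Consider a nonconstant analytic curve in $\operatorname{Crit}(\rho)$.

Suppose that $\dim\mathcal V=1$. Then $|v|^2-g(v)^2$ is constant on a segment, and hence on the whole line through it. So $|g|$ grows linearly along this line. On the other hand, $\sigma''(p_i)$ is either constant or exponentially decaying along the line. Thus $g=A_*|w|^2+O(1)$ for a constant $A_*$, and $g$ is bounded or grows quadratically. This contradiction shows that $\dim\mathcal V\ge2$.

By Lemma 3.4, (3.8) and (3.9), we have $((1-2aA)w,b)\perp\mathcal V$. The space $\mathcal V$ contains a vector $(e,0)\ne0$, and $e\cdot w$ is nonconstant along the curve. Hence $2aA\equiv1$. Then $(0,b)\perp\mathcal V$, so $bb'\equiv0$. Thus $b$ is constant and $\mathcal V\subset\mathbb R^d\times\{0\}$.

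By (3.8), $Z$ maps $\mathcal R$ into a space of dimension at most $d-2$. By (G4), it follows that $\dim\mathcal R\le d-2$ and that $Z$ is injective on $\mathcal R$. Equation (3.9) gives $Z(\rho_is_i)_i=0$. Therefore $\rho_is_i\equiv0$ for all $i$, and $b=0$.

Let $S$ be the support of $\rho$. Then $S\subset I$, and $p_i\equiv\pm p_*$ for $i\in S$. Here $\pm p_*$ are the two zeros of $\sigma'''$, at which $|\sigma''|$ is maximal. The coordinate vectors indexed by $S$ lie in $\mathcal R$, so the $z_i$, $i\in S$, are linearly independent and $|S|\le d-2$. Every neuron on the curve satisfies
$$b=0,\quad p_i=\pm p_*\ (i\in S),\quad a=\frac1{2A},\quad |w|^2=2a^2,\quad w\notin\operatorname{span}\{z_i:i\in S\}. \tag{3.10}$$
The last property holds because $w$ is nonconstant, while its length and its projection onto that span are constant.

*Step 2: rotations control the remaining residuals.* Suppose that $\dim\mathcal X_\infty\ge N$. Then there is a multiplier $\rho$, with support $S$ as above and $k=|S|$, over which the fiber of $\mathcal X_\infty$ has dimension at least $N-k$.

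Let $G\cong SO(d-k)$ be the group of rotations fixing all $z_i$, $i\in S$. It acts on the weight vector of a neuron and preserves $\operatorname{Crit}(\rho)$. By (3.10), $\operatorname{Crit}(\rho)$ consists of finitely many orbits. So the solutions of (3.1) form finitely many orbits of $G^n$, acting on each neuron separately. This action preserves $|\theta|$ and the components $U_S$ of $U$ indexed by $S$.

For one of these orbits, the values $U_{S^c}(\theta)$ with $(\rho,\theta)$ optimal therefore fill a set of positive measure in $\mathbb R^{N-k}$. By Sard's theorem there is an optimal pair $(\rho,\theta)$ for which the map
$$G^n\ni Q\mapsto U_{S^c}(Q\theta)$$
is a submersion at the identity.

This has two consequences. First, the orbit of one neuron has dimension at most $d-k-1<N-k$. So at least two neurons of $\theta$ have nontrivial orbits, and they satisfy (3.10). Second, by the implicit function theorem, every $\tilde\theta$ near $\theta$ admits a $Q\in G^n$ with $U_{S^c}(Q\tilde\theta)=U_{S^c}(\theta)$. To contradict optimality, it is therefore enough to find $\tilde\theta$ near $\theta$ with $U_S(\tilde\theta)=U_S(\theta)$ and $|\tilde\theta|<|\theta|$.

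*Step 3: two such neurons are not optimal.* After renumbering and sign changes, the two neurons satisfy $a_1\ge a_2>0$. Neuron $j$ contributes $2a_j^3\sigma''(p_{ji})$ to $U_i$ for $i\in S$, and $3a_j^2$ to $|\theta|^2$. For small $\varepsilon>0$ put
$$\tilde a_1^3=a_1^3+\varepsilon,\qquad \tilde a_2^3=a_2^3-\varepsilon,\qquad \tilde p_{2i}=p_{2i}.$$
If $p_{1i}=p_{2i}$, put $\tilde p_{1i}=p_{1i}$. If $p_{1i}=-p_{2i}$, choose $\tilde p_{1i}$ near $p_{1i}$ with
$$(a_1^3+\varepsilon)\,\sigma''(\tilde p_{1i})=(a_1^3-\varepsilon)\,\sigma''(p_{1i}).$$
In both cases $\sum_{j=1,2}\tilde a_j^3\sigma''(\tilde p_{ji})=\sum_{j=1,2}a_j^3\sigma''(p_{ji})$.

The $z_i$, $i\in S$, are independent and $w_j$ lies outside their span. Hence there are $\tilde w_j$ near $w_j$ with $\tilde w_j\cdot z_i=\tilde p_{ji}$ for $i\in S$ and $|\tilde w_j|^2=2\tilde a_j^2$. Keep all other parameters. Then $U_S$ is unchanged, while $\tilde a_1^2+\tilde a_2^2<a_1^2+a_2^2$ by the strict concavity of $t\mapsto t^{2/3}$. This is the required contradiction. ∎

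**Remark 3.8.** The number of points in Theorem 3.7 is unrelated to the width. The theorem thus covers depth-two networks wide enough for the construction in [9, Theorem 3.5]. The exceptional set of data may depend on the width and on the other parameters. For fixed parameters, an arbitrarily small random perturbation of $y$ with a density avoids it almost surely.

## 4 Non-uniqueness of Minimizers

Step 1 above excluded straight lines of neurons because $g$ cannot grow linearly. A first derivative in the loss makes linear growth possible. We now show that this can destroy uniqueness on an open set of data.

The construction uses the rotation symmetry that weight decay leaves intact in linear networks; see [2]. A tanh network has this symmetry to first order wherever all its preactivations vanish.

**Theorem 4.1** (Non-uniqueness for mixed boundary conditions). *Let $\mathcal F=\Delta$ and $B=B_N\cup B_D$, with $I$ and $B_N$ nonempty. Denote the first coordinate of $z_i$ by $x_i$, and assume:*

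*(i) $\ell_i(u)=\partial_1u(z_i)$ and $x_i=0$ for $i\in B_N$;*

*(ii) $\ell_i(u)=u(z_i)$ for $i\in B_D$;*

*(iii) the $N'=|I|+|B_D|$ numbers $x_i$, $i\in I\cup B_D$, are positive and distinct.*

*Let $L\ge2$ and $d_1\ge3N'+2$, with the other widths arbitrary. For every $\alpha>0$ and $\beta\in\{1,2\}$ there is a nonempty open set of data for which the minimizers of (P) take a whole interval of values at an interior collocation point. The same holds for (C) and every $c>0$, with an effective constraint.*

The assumptions hold for every choice of distinct interior points when $u''=f$ is posed on $(0,1)$ with $u'(0)$ and $u(1)$ prescribed. They hold almost surely for uniformly sampled points on a half-ball centered at the origin, with Neumann data on the flat part.

*Proof.* For any $\theta$ put $s=|\theta|/\sqrt L$. Since $|\sigma'|\le1$, the inequality of arithmetic and geometric means gives
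$$|\partial_1u_\theta|\le\prod_{l=1}^L|W_l|\le s^L .$$
The objective of (P) is therefore at least
$$\psi_y(s)=\frac12\sum_{i\in B_N}\omega_i\,(y_i-s^L)_+^2+\frac\alpha\beta\,(\sqrt L\,s)^\beta .$$

If all Neumann data equal one sufficiently large number, every minimizer of $\psi_y$ on $[0,\infty)$ satisfies
$$0<s^L<\min_{i\in B_N}y_i. \tag{4.1}$$
Indeed, $s=1$ is then better than $s=0$, and $\psi_y'>0$ once $s^L$ reaches the common value. By compactness, (4.1) persists for nearby Neumann data. On some open ball of such data we can select a minimizer $s(y)$ continuously, by definability. Let $s_0$ be its value at the center.

For a unit vector $\xi\in\mathbb R^{d_1}$, set all biases to zero and put
$$W_1=s\,\xi e_1^\top,\qquad W_2=s\,e_1\xi^\top,\qquad W_l=s\,e_1e_1^\top\quad(l\ge3).$$
This network has $|\theta|^2=Ls^2$ and depends only on the first coordinate $x$. It equals
$$u_{s,\xi}=\phi_s\circ H_{s,\xi},\qquad H_{s,\xi}(x)=\sum_j\xi_j\,\sigma(s\xi_jx),$$
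where $\phi_s(t)=(s\sigma)^{\circ(L-2)}(st)$ has positive derivative. Moreover $\partial_1u_{s,\xi}=s^L$ on $\{x=0\}$, whatever $\xi$ is. By (4.1), the network with $s=s(y)$ attains the lower bound $\min\psi_y$ whenever its residuals on $I\cup B_D$ vanish. It is then a global minimizer.

To fit those residuals, consider the curve
$$\Gamma(t)=\Big(t^2,\ \big(s_0^kt^{k+1}\sigma^{(k)}(s_0x_it)\big)_{i\in I\cup B_D,\ 0\le k\le2}\Big)\in\mathbb R^{3N'+1}.$$
The sum $\sum_j\Gamma(\xi_j)$ lists $|\xi|^2$ and the derivatives of $H_{s_0,\xi}$ of order at most two at the $x_i$. By Lemma A.3 and (iii), the components of $\Gamma$ and the constant $1$ are linearly independent. By analyticity, the vectors $\Gamma'(t)$ with $t$ in any interval span $\mathbb R^{3N'+1}$.

Choose small $\xi_1,\dots,\xi_{3N'+1}$ for which the $\Gamma'(\xi_j)$ form a basis, and complete them to a unit vector $\xi^0$. At $\xi^0$, the map from the unit sphere to the listed derivatives of $H_{s_0,\xi}$ is a submersion. Composition with $\phi_{s_0}$ acts on these derivatives by a local diffeomorphism. Hence, for any fixed $i_0\in I$, the map
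$$(s,\xi)\mapsto\Big(s,\ \big(\ell_i(u_{s,\xi})\big)_{i\in I\cup B_D},\ u_{s,\xi}(z_{i_0})\Big)$$
is a submersion at $(s_0,\xi^0)$.

Its image contains a product $O_1\times O_2\times O_3$ of nonempty open sets with $s_0\in O_1$. Take any data with $s(y)\in O_1$ and $(y_i)_{i\in I\cup B_D}\in O_2$. These data form a nonempty open set. For them, every number in $O_3$ is the value of a minimizer at $z_{i_0}$.

For (C), take $s=s_0=c/\sqrt L$ and Neumann data satisfying (4.1), and omit the penalty. The same argument applies. The constraint is effective because the derivative of the loss at $t\theta$ with respect to $t$ is negative at $t=1$. ∎

We finally turn to the $\ell^q$-norms with $q>2$, which are also admitted in [9]. That such norms lose their strength when neurons are duplicated is known from [12]. For AD-PINNs this has the following consequence.

**Proposition 4.2.** *Let $L\ge3$, $2<q\le\infty$ and $c,R>0$. Suppose that some smooth function has zero loss, and that $z_0\in\Omega$ is not a collocation point. If all hidden layers are wide enough, then for every $\tau\in[-R,R]$ there is a network with $|\theta|_q\le c$, zero loss and $u_\theta(z_0)=\tau$.*

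*Proof.* Let $\mathsf J(u)$ list $u(z_0)$ and all derivatives of $u$ at the distinct collocation points, up to the highest order in the loss. The vectors $\mathsf J(\sigma_v)$ with $v$ in any neighborhood of $0$ span the whole target space. Indeed, differentiation in $w$ at $w=0$ shows that a functional annihilating them annihilates $\mathsf J$ of every polynomial, and so is zero. Choose a first layer $(v_j)$ of $\ell^q$-norm less than $c/2$ for which the $\mathsf J(\sigma_{v_j})$ form a basis.

Use $n$ identical neurons without bias in each later hidden layer. Give them incoming weights $n^{-1/2}a_j$ in the second layer and $1/n$ in the subsequent hidden layers, and use output weights $n^{-1/2}$. The network equals $\phi_n(\sum_ja_j\sigma_{v_j})$, where
$$\phi_n(t)=\sqrt n\,\sigma^{\circ(L-2)}(t/\sqrt n).$$
As $n\to\infty$, $\phi_n$ tends to the identity, locally uniformly with all derivatives.

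For large $n$ we can therefore match the derivatives of the zero-loss function and the value $\tau$ exactly, with $(a_j)$ bounded uniformly in $n$ and $\tau$. The weights after the first layer have $\ell^q$-norm $O(n^{1/q-1/2})$, which tends to zero. ∎

## 5 Conclusion

The effect of regularization on an AD-PINN depends on the boundary conditions. For the Poisson–Dirichlet problem with random collocation points, every positive Euclidean penalty makes depth-two tanh networks of any width generically well-posed. For the mixed problems of Theorem 4.1 and wide networks, no penalty parameter and no Euclidean norm bound achieves this, at any depth.

Theorem 3.5 connects the two cases. In its setting, non-uniqueness on an open set of data requires almost all interior residuals to vanish exactly. This is what happens in the counterexample, where the Neumann data alone determine the norm of the network.

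Our uniqueness proofs use that the neurons decouple once the multiplier is fixed. They do not cover greater depth or nonlinear equations. The Dirichlet problem for $L\ge3$, collocation on regular grids, and penalties with $q\ne2$ remain open.

## A Auxiliary Results

### A.1 Ax's Theorem

Let $F$ be the fraction field of the complex-valued analytic functions on an open ball in $\mathbb R^k$, with coordinates $x$. Let $d:F\to\Omega_{F/\mathbb C}$ be the universal derivation into the space of Kähler differentials. For a real-analytic function $p$ put
$$\varpi(p)=\frac{d(e^{2p})}{2e^{2p}}-dp\in\Omega_{F/\mathbb C}.$$
This expression is additive in $p$ and vanishes on constants. The following statement is the core of the proof of [1, Theorem 3]. We recall Ax's argument.

**Theorem A.1** (Ax). *If $\eta_1,\dots,\eta_t$ are linearly independent over $\mathbb Q$ modulo constants, then $\varpi(\eta_1),\dots,\varpi(\eta_t)$ are linearly independent over $F$.*

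*Proof.* Each partial derivative $D$ acts on $\Omega_{F/\mathbb C}$ by $f\,dg\mapsto Df\,dg+f\,d(Dg)$, and this action annihilates every $\varpi(p)$. Take a nontrivial linear relation of minimal length, with one coefficient equal to $1$. Applying the partial derivatives shows that all its coefficients are constant.

Write the coefficients as integer combinations of $\mathbb Q$-independent numbers $\gamma_j$. The relation becomes
$$\sum_j\gamma_j\,\frac{dE_j}{E_j}=df,$$
where $f\in F$ and the $E_j$ are products of integer powers of the $e^{2\eta_l}$, not all with zero exponents. In characteristic zero, such an identity with $\mathbb Q$-independent $\gamma_j$ forces every $E_j$ to be algebraic over the base field [14, Proposition 4]. So each $E_j$ is constant, contrary to the hypothesis. ∎

**Corollary A.2.** *For any finite family $p$ of real-analytic functions, $\mathbb C(x,p,e^{2p})$ has transcendence degree at least $k$ over $\mathbb C(e^{2p})$.*

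*Proof.* Let $\eta_1,\dots,\eta_t$ be a maximal subfamily of $p$ that is $\mathbb Q$-independent modulo constants. Then $\mathbb C(e^{2p})$ has transcendence degree at most $t$ over $\mathbb C$.

The forms $\varpi(\eta_l)$ vanish on the partial derivatives. By Theorem A.1, they and $dx_1,\dots,dx_k$ are therefore linearly independent. Hence $\mathbb C(x,p,e^{2p})$ has transcendence degree at least $t+k$ over $\mathbb C$. ∎

### A.2 Random Collocation Points

The first lemma uses the poles of $\tanh$, as in Fefferman's work on identifiability [6]; see also [7]. The second uses the dimension count of Sontag [15].

**Lemma A.3.** *If $v_1,\dots,v_J$ are separated, the constant $1$ and the functions $\sigma^{(k)}(v_j\cdot\bar z)$, $k\ge0$, are linearly independent over the polynomials in $z$.*

*Proof.* Restrict a nontrivial relation to a generic line. Its nonzero coefficients stay nonzero. After sign changes, the arguments become distinct functions $\alpha_j\tau+\beta_j$ with $\alpha_j>0$. Among the indices that occur, choose $j$ with $\alpha_j$ largest.

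For each odd prime $P$, the point $\tau_P=(-\beta_j+\mathrm i\pi P/2)/\alpha_j$ is a pole of $\sigma^{(k)}(\alpha_j\tau+\beta_j)$ of order $k+1$. It is a pole for another index $j'$ only if $\beta_{j'}/\alpha_{j'}=\beta_j/\alpha_j$ and $P\alpha_{j'}/\alpha_j\in\mathbb Z$. The first condition forces $\alpha_{j'}<\alpha_j$, and the second then holds for at most one prime.

So infinitely many $\tau_P$ belong to $j$ alone. The nonzero polynomial multiplying the highest derivative with index $j$ must vanish at all of them, which is impossible. ∎

**Lemma A.4.** *Assume (A) and $|I|\ge2(r+3)(d+1)$. For fixed boundary points, (G1)–(G3) hold for almost every choice of interior points. Under the sampling assumptions of Theorem 3.7, (G4) holds almost surely.*

*Proof.* Consider a definable family of nonzero analytic functions on $\mathbb R^d$ whose parameter set has dimension less than $P$. The $P$-tuples of points lying in the zero set of a single member form a set of dimension less than $P+P(d-1)=Pd$. This is a null set.

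Apply this to the linear combinations in (G1) and (G2), with coefficient vectors of length one. They are nonzero by Lemma A.3 and (A). Their parameter sets have dimensions $2(r+3)(d+1)-1$ and $(d+1)(d+2)-1$, respectively. This proves (G1) and (G2).

Conditions (G3) and (G4) involve countably many tuples $(\nu^l)$, so it suffices to treat one. After Gaussian elimination, $Z\nu^l=z_{i_l}+c_l$, where the pivots $i_l$ are distinct and the $c_l$ depend only on the other points. For (G3), the pivots can be chosen in $I$.

Condition on all points except $z_{i_l}$. Then $Z\nu^l$ lies in the span of its predecessors only if $z_{i_l}$ lies in a fixed affine subspace of dimension at most $l-1$. This has probability zero, since $l-1\le d-1$ in (G3) and $l-1\le d-2$ in (G4). ∎
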